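\documentclass[conference]{ieeeconf}
\usepackage{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}

\title{\LARGE \bf Robust Alliances with Joint Uncertainty and Many Allies:\\ A General Lotto Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players who face the same adversary in separate General Lotto games can sometimes all profit from a transfer of budget. Hakobyan, Shah, and Marden determined when two players have a transfer that is sure to benefit both if each is uncertain about a single budget. We let all budgets and valuations be uncertain at once, and we allow any number $N$ of players. For two players with arbitrary uncertainty sets, we identify every robust transfer. For $N$ players with a common compact uncertainty set, a robust transfer that leaves every player under attack exists exactly when an explicit system of linear inequalities is solvable. If the players also know one another's budgets and who is strongest, no restriction on the transfer is needed, and a robust transfer exists exactly when one exists for every $N-1$ of the possible games. The number $N-1$ is optimal. In general, deciding whether a robust transfer exists is NP-hard when $N$ is part of the input.
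\end{abstract}

\section{Introduction}

A firm or a country that shares a rival with others may do well to give some of its resources away, since a better-equipped partner draws more of the rival's effort. Whether the gift pays depends on the rival's strength, on the partners' strengths, and on what is at stake on each front. These quantities are usually all estimates, and their errors can compound. In a large alliance, the members may not even know which of them most needs help. We therefore ask: \textbf{Which alliances are sure to pay off when there are many allies and every parameter may be misjudged?}

We study this question through the \emph{General Lotto} game \cite{KR21}, in which two opponents bid on valued contests subject to budgets that bind in expectation. In its \emph{coalitional} version, one adversary fights a separate General Lotto game against each of two players. Kovenock and Roberson \cite{KR12} characterized when a budget transfer raises both players' payoffs. Later work treats lossy transfers \cite{SPM24}, transfers of contests \cite{SM26}, and networks with a different payoff model \cite{DBM24}, all under complete information. Uncertain budgets have been studied in the one-versus-one game \cite{PCAM21}.

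The closest work is that of Hakobyan, Shah, and Marden \cite{HSM26}, who introduced \emph{robust} transfers. These benefit each player in every game that the player considers possible. Their two main theorems decide whether two players have a robust transfer when either the adversary's budget or the ally's budget is known up to a factor $1\pm\delta$. The two kinds of uncertainty are treated separately, the valuations are known, and the transfers obtained are of unspecified small size. Alliances with many members are left for future work.

Our first result removes these restrictions for two players. For arbitrary uncertainty sets over all five parameters, we find every robust transfer (Theorem~\ref{thm:two}). When each parameter lies in an interval, the answer can be read from two corner games, and both theorems of \cite{HSM26} are special cases.

Our second result concerns $N$ players. We give an exact linear criterion for the existence of a robust transfer that leaves every player under attack (Theorem~\ref{thm:linear}). It covers every common compact uncertainty set, as well as player-specific compact sets under a regularity condition. Under further assumptions on what the players know, we obtain explicit criteria with no restriction on the transfer (Theorem~\ref{thm:explicit}). These show that the game-by-game test used in \cite{HSM26} fails for $N\ge3$: it can be necessary to examine $N-1$ games together.

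Our third result explains the restriction in the linear criterion. If transfers may drive the adversary off a front, deciding whether a robust one exists is NP-hard (Theorem~\ref{thm:hard}).

\section{Model}

We recall the one-versus-one payoffs and then extend the model of \cite{KR12,HSM26} to $N\ge2$ Players.

\subsection{General Lotto Game}

A Player with budget $X$ and an Adversary with budget $a$ simultaneously choose random nonnegative allocations to contests of total value $\phi$. Each agent's expected spending is at most their budget, and each contest goes to the higher allocation.

\begin{theorem}[Kovenock and Roberson \cite{KR21}]
A Nash equilibrium exists. In every equilibrium the Player receives
\[
U(\phi,X,a)=\begin{cases}\phi X/(2a) & X\le a,\\ \phi\,(1-a/(2X)) & X>a,\end{cases}
\]
and the Adversary receives $\phi-U(\phi,X,a)$.
\end{theorem}

We also use this formula at $a=0$. For fixed $\phi$, the Player's payoff is a strictly decreasing function of $a/X$.

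\subsection{Coalitional General Lotto Game}

\noindent\textbf{Stage 0 (Initialization):} Player $j$ has budget $X_j$ and contests of total value $\phi_j$, and the Adversary has budget $X_A$. A game is a tuple
\[
G=(\phi_1,\dots,\phi_N,X_1,\dots,X_N,X_A)\in\R_{>0}^{2N+1}.
\]
The Adversary knows $G$. Player $i$ knows only that it lies in a nonempty set $\U_i$. The uncertainty set is \emph{common} if all the $\U_i$ equal one set $\U$.

\smallskip
\noindent\textbf{Stage 1 (Alliance Formation):} The Players choose a \emph{transfer} $t\in\R^N$ with $\sum_jt_j=0$, and $X_j$ becomes $X_j+t_j$.

\smallskip
\noindent\textbf{Stage 2 (Adversary Optimization):} The Adversary sees $t$ and chooses a \emph{best response}, that is, a division $(a_1,\dots,a_N)$ of $X_A$ that minimizes $\sum_jU(\phi_j,X_j+t_j,a_j)$.

\smallskip
\noindent\textbf{Stage 3 (Budget Allocation):} The $N$ Lotto games are played, and Player $j$ receives $U(\phi_j,X_j+t_j,a_j)$.

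\begin{definition}
Player $i$ \emph{gains} from $t$ in $G$ if all $X_j+t_j$ are positive and Player $i$'s payoff under every best response to $t$ exceeds their payoff under every best response to the zero transfer. A transfer is \emph{robust} if each Player $i$ gains from it in every $G\in\U_i$.
\end{definition}

In \cite{HSM26}, one best response is fixed in advance. The two conventions can differ only when two Players have equal budget-to-valuation ratios before or after the transfer.

Unprimed quantities refer to the game without a transfer, and primed ones to the game after it. We write
\[
\sigma_j\triangleq\sqrt{X_j/\phi_j},\qquad z_j\triangleq\sqrt{\phi_jX_j},\qquad g_j\triangleq t_j/X_j,
\]
along with $S\triangleq\sum_jX_j$ and $Z\triangleq\sum_jz_j$. We call $\sigma_j$ the \emph{strength} of Player $j$, and $q_j\triangleq a_j/X_j$ the \emph{pressure} on them. The next lemma, proven in Appendix~\ref{app:br}, is the $N$-Player form of the best response in \cite{KR12}.

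\begin{lemma}\label{lem:br}
Every game has a unique \emph{level} $L>0$ such that the best responses are exactly the divisions of $X_A$ with
\begin{equation}\label{eq:br}
\begin{cases}a_j=Lz_j & \sigma_j<L,\\ 0\le a_j\le X_j & \sigma_j=L,\\ a_j=0 & \sigma_j>L.\end{cases}
\end{equation}
Moreover, for every $m>0$,
\begin{equation}\label{eq:level}
L<m\iff m\sum_{j:\,\sigma_j<m}z_j>X_A.
\end{equation}
\end{lemma}

Player $j$ is \emph{marginal} if $\sigma_j=L$.

\section{Results}

\subsection{Joint Uncertainty with Two Players}

Let $N=2$. For Player $i$ with ally $j$, define
\begin{gather*}
\rho_i\triangleq\frac{\phi_j}{\phi_i},\qquad Y_i\triangleq\sqrt{\rho_iX_1X_2},\\
\theta_i\triangleq\min\Bigl\{1,\frac{X_A-Y_i}{X_i}\Bigr\},\qquad e_i\triangleq\frac{\rho_iX_i-X_j}{1+\rho_i},\\
b_i\triangleq\frac{\rho_i(X_i-X_j)-2\theta_iY_i}{\rho_i+\theta_i^2}.
\end{gather*}
A gift of $e_i$ from Player $i$ equalizes the two strengths, and $b_i$ plays the role of a break-even gift. By symmetry, it suffices to consider gifts from Player 2.

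\begin{theorem}\label{thm:two}
Let $N=2$, let $\U_1$ and $\U_2$ be arbitrary, and let $s>0$. The transfer $(s,-s)$ is robust if and only if both of the following hold.
\begin{enumerate}[label=(\roman*)]
\item Every game in $\U_2$ has $X_A>Y_2$ and $s<\min\{e_2,b_2\}$.
\item Every game in $\U_1$ with $\sigma_1<\sigma_2$ has $s<X_2$, and every other game in $\U_1$ has $X_A>Y_1$ and $s<-b_1$.
\end{enumerate}
\end{theorem}

Condition (ii) allows for a recipient who may be the stronger Player and so may be harmed by a gift. When the parameters vary independently, only two games need to be checked.

\begin{corollary}\label{cor:box}
Let $N=2$, and let the common uncertainty set be the box in which each of the five parameters $P$ ranges over $[P^-,P^+]$. Put $G^\flat\triangleq(\phi_1^-,\phi_2^+,X_1^+,X_2^-,X_A^+)$. For $s>0$, the transfer $(s,-s)$ is robust if and only if
\begin{gather}
X_A^->\sqrt{\phi_1^+X_1^+X_2^+/\phi_2^-}\quad\text{and}\label{eq:box1}\\
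s<\min\{e_2(G^\flat),b_2(G^\flat)\}.\label{eq:box2}
\end{gather}
The same holds if $\U_1$ is replaced by any set on which $\sigma_1<\sigma_2$ and $s<X_2$.
\end{corollary}

Both results are proven in Appendix~\ref{app:two}. Some $s>0$ satisfies \eqref{eq:box2} exactly when $G^\flat$ has $\sigma_1<\sigma_2$ and
\[
X_2-X_1>2\sqrt{\phi_2X_1X_2/\phi_1}\quad\text{or}\quad 2X_A<S\sigma_2/\sigma_1.
\]
If only $X_A$ varies, this and \eqref{eq:box1} give \cite[Thm.~3]{HSM26}. If only $X_1$ varies, they give \cite[Thm.~5]{HSM26}, because the recipient's updated uncertainty set in that paper is covered by the last sentence of the corollary.

Consider the running example $G=(12,10,0.4,1.2,1)$ of \cite{HSM26}. Its threshold for $\delta$ is about $0.241$ under Adversary uncertainty alone and about $0.736$ under ally uncertainty alone. When $X_A$ and $X_1$ are both known only up to $1\pm\delta$, the threshold falls to about $0.177$. At $\delta=0.1$, the robust gifts are exactly $0<s<b_2(G^\flat)\approx0.402$, so Player 2 can safely give up to a third of their budget.

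\subsection{Joint Uncertainty with Many Players}

\begin{definition}
A game is \emph{regular} if at most one Player is marginal and every best response has $a_j>0$ for all $j$. A robust transfer is \emph{non-deterring} if, in every game of $\bigcup_i\U_i$, every best response to it has $a_j'>0$ for all $j$.
\end{definition}

A regular game has a unique best response, and its level is $L=\max\{\max_j\sigma_j,X_A/Z\}$. Since $g_j=t_j/X_j$, the inequalities below are linear in $t$ with explicit coefficients.

\begin{theorem}\label{thm:linear}
Let $\U_1,\dots,\U_N$ be compact sets of regular games. A robust non-deterring transfer exists if and only if some transfer $t$ satisfies, for every $i$ and every $G\in\U_i$,
\begin{align}
\textstyle\sum_ja_j(g_i+g_j)&>0 &&\text{if $a_j\ge X_j$ for all $j\ne i$},\label{eq:L1}\\
g_i-g_k&>0 &&\text{if $k\ne i$ is marginal}.\label{eq:L2}
\end{align}
In that case $\varepsilon t$ is robust and non-deterring for all small $\varepsilon>0$. If no game in $\bigcup_i\U_i$ has a marginal Player, the same criterion decides whether any robust transfer exists.

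A common uncertainty set that contains a game that is not regular admits no robust non-deterring transfer.
\end{theorem}

The proof is in Appendix~\ref{app:many}. No Player is marginal exactly when $X_A>Z\max_j\sigma_j$. Against an Adversary known to be this strong, the theorem therefore settles existence for all compact uncertainty sets. It also extends the two positive-measure corollaries of \cite{HSM26}. Let $\mathcal B(G,\delta)$ be the set of games in which each of the $2N+1$ parameters is between $1-\delta$ and $1+\delta$ times its value in $G$.

\begin{corollary}
For every $N\ge2$ and $\delta\in[0,1)$, the games $G$ for which the common set $\mathcal B(G,\delta)$ admits a robust transfer contain a nonempty open set.
\end{corollary}

\begin{proof}
Fix $\eta\in(\delta,1)$. Let $G$ have all $\phi_j=1$, $X_j=1$ for $j<N$, and $X_N=M$. Take $t=(1,\dots,1,1-N)$. On $\mathcal B(G,\eta)$, the numbers $z_j$ and $g_j$ for $j<N$ lie between positive constants independent of $M$, while $g_N=O(M^{-1})$ and $z_Ng_N=O(M^{-1/2})$ uniformly. For large $M$ we thus have $\sum_jz_j(g_N+g_j)>0$ on this set.

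Now take $X_A$ so large that no game in the set has a marginal Player. Then $a_j=Lz_j$, so \eqref{eq:L1} holds for Player $N$. It holds for the others because $g_i>g_N$. Theorem~\ref{thm:linear} gives a robust transfer for $\mathcal B(G,\eta)$, which contains $\mathcal B(\tilde G,\delta)$ for every $\tilde G$ near $G$.
\end{proof}

When the strongest Player is known and few budgets are in doubt, the system can be solved for an Adversary of any strength, and the restriction to non-deterring transfers disappears.

\begin{theorem}\label{thm:explicit}
Let $\U$ be a common compact uncertainty set on which $X_2,\dots,X_N$ are constant and Player $N$ is strictly the strongest. A robust transfer exists only if
\begin{equation}\label{eq:attacked}
X_A>\sigma_N(Z-z_N)\quad\text{for all }G\in\U.
\end{equation}
Assume \eqref{eq:attacked}, so that every game in $\U$ is regular.
\begin{enumerate}[label=(\roman*)]
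\item Suppose $X_1$ is also constant. A robust transfer exists if and only if, for every probability distribution $\pi$ supported on at most $N-1$ games of $\U$, some Player $j$ has
\begin{equation}\label{eq:share}
\mathbb E_\pi[a_j/X_A]>2X_j/S.
\end{equation}
For every $N\ge3$, this is false with $N-2$ in place of $N-1$.
\item Suppose instead that $X_1$ may vary, but Player 1 is a weakest Player in every game. A robust transfer exists if and only if
\begin{equation}\label{eq:weakest}
\min\{X_A/\sigma_N,\,Z\}<S/(2\sigma_1)\quad\text{for all }G\in\U.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:many}. In both parts, $X_A$ and all valuations may be uncertain. Condition \eqref{eq:share} says that, under any belief, some Player's expected share of the attack is more than twice their share of the Players' budget. For $N=2$ it tests one game at a time, as in \cite{HSM26}. For $N\ge3$, an alliance can be available in every possible game and yet have no robust transfer. Part (ii) shows that this obstacle vanishes when the Players know whom to help.

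\subsection{Alliances that Deter}

In general, a transfer may succeed only by making some Player so strong that the Adversary leaves them alone. Choosing which Players to protect in this way is a combinatorial problem.

\begin{theorem}\label{thm:hard}
Given $N$ and a common uncertainty set listed as finitely many regular games with rational parameters, it is NP-hard to decide whether a robust transfer exists.
\end{theorem}

The proof, in Appendix~\ref{app:hard}, produces sets that admit robust transfers but no non-deterring ones and no arbitrarily small ones. The restriction in Theorem~\ref{thm:linear} therefore cannot be dropped. Unless $\mathrm P=\mathrm{NP}$, no criterion that can be checked in polynomial time covers all finite uncertainty sets.

\section{Conclusion}

For two Players, the robust transfers can be described completely under any uncertainty about budgets and valuations. For many Players with a common compact uncertainty set, linear inequalities decide whether a robust non-deterring transfer exists, while the unrestricted problem is NP-hard. Our hardness proof uses correlated uncertainty. We leave open the complexity of the unrestricted problem when each of the $2N+1$ parameters ranges over its own interval.

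\appendix

\subsection{Adversary's Best Response}\label{app:br}

\begin{proof}[Proof of Lemma~\ref{lem:br}]
The Adversary's payoff against Player $j$ is concave and continuously differentiable in $a_j\ge0$, with derivative $z_j^2/(2\max\{a_j,X_j\}^2)>0$. The Karush--Kuhn--Tucker conditions are therefore necessary and sufficient. With the multiplier written as $1/(2L^2)$, they are \eqref{eq:br}.

The totals that \eqref{eq:br} allows at level $L$ form the interval from $L\sum_{\sigma_j<L}z_j$ to $L\sum_{\sigma_j\le L}z_j$. If its upper end is positive, it lies strictly below the lower end at any higher level. This gives both uniqueness and \eqref{eq:level}.
\end{proof}

We record three consequences. First, $a_j\le Lz_j$, with equality exactly when $a_j\ge X_j$.

Second, $\sigma_i<\sigma_j$ implies $q_i\ge q_j$. The pressures have weighted average $X_A/S$, with weights $X_j/S$.

Third, the regular games are the union of two open sets. In one, $X_A>Z\max_j\sigma_j$ and $q_i=X_A/(\sigma_iZ)$ for all $i$. In the other, some Player $k$ is strictly strongest, $X_A>\sigma_k(Z-z_k)$, and
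\begin{equation}\label{eq:pressure}
\begin{aligned}
q_i&=\max\Bigl\{\frac{\sigma_k}{\sigma_i},\frac{X_A}{\sigma_iZ}\Bigr\}\quad(i\ne k),\\
q_k&=\min\Bigl\{\frac{X_A-\sigma_k(Z-z_k)}{X_k},\frac{X_A}{\sigma_kZ}\Bigr\}.
\end{aligned}
\end{equation}
To check the minimum, note that its terms equal $1+(X_A-\sigma_kZ)/X_k$ and $1+(X_A-\sigma_kZ)/(\sigma_kZ)$, and that $X_k<\sigma_kZ$.

\subsection{Results for a Single Game}

\begin{lemma}\label{lem:two}
Let $N=2$, and let Player $i$ give $u\in(-X_j,X_i)$ to Player $j$.
\begin{enumerate}[label=(\roman*)]
\item If $\sigma_i\ge\sigma_j$, Player $i$ gains if and only if $X_A>Y_i$, $u<e_i$, and $u(b_i-u)>0$.
\item If $\sigma_i<\sigma_j$, Player $i$ gains if and only if $u<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the subscript from $\rho,\theta,e,b$, and put
\[
Y(u)\triangleq\sigma_i'z_j'=\sqrt{\rho(X_i-u)(X_j+u)}.
\]

\emph{(i)} Here $e\ge0$, and some best response before the transfer has $q_i\le X_A/S$. If $u\ge e$, some best response after it has $q_i'\ge X_A/S$, so Player $i$ does not gain. For $u<e$, Lemma~\ref{lem:br} gives the pressure
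\[
q(u)=\begin{cases}\dfrac{\max\{0,X_A-Y(u)\}}{X_i-u} & X_A\le Y(u)+X_i-u,\\[2mm] \dfrac{X_A}{Y(u)+X_i-u} & \text{otherwise.}\end{cases}
\]
At $u=0$ this formula gives the least pressure before the transfer, even when $e=0$. If $X_A\le Y(0)$, then $q(0)=0$ and no gain is possible. Assume $X_A>Y(0)$.

If $q(0)\le1$, then $q(0)=\theta$, and $q(u)<q(0)$ is equivalent to $X_A<Y(u)+\theta(X_i-u)$. If $q(0)>1$, then $\theta=1$, and $q(u)<q(0)$ is equivalent to $X_A<q(0)(Y(u)+X_i-u)$. In each case the two sides agree at $u=0$. Hence Player $i$ gains exactly when
\begin{equation}\label{eq:gain}
Y(u)>Y(0)+\theta u.
\end{equation}
The right side is positive, because $Y(0)\ge X_j>-u$ and $0<\theta\le1$. We may therefore square, and
\[
Y(u)^2-(Y(0)+\theta u)^2=(\rho+\theta^2)\,u\,(b-u).
\]

\emph{(ii)} Here $e<0$. For $u\ge e$, Lemma~\ref{lem:br} shows that the greatest pressure on Player $i$ over all best responses is
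\[
p(u)=\min\Bigl\{\frac{X_A}{X_i-u},\max\Bigl\{\frac{\sigma_j'}{\sigma_i'},\frac{X_A}{Y(u)+X_i-u}\Bigr\}\Bigr\}.
\]
All three terms increase strictly in $u$. For the last one, this follows from $dY/du<\sigma_i'/(2\sigma_j')\le1/2$. The best response at $u=0$ is unique, so the claim holds for $u\ge e$. For $u<e$, Player $i$ becomes the stronger Player, and $q_i'\le X_A/S\le p(e)<p(0)$.
\end{proof}

The next lemma shows that a profitable transfer of any size satisfies a linear inequality. Write $m_j\triangleq\sqrt{1+g_j}$ and $\ell\triangleq L'/L$, so that $\sigma_j'=m_j\sigma_j$ and $z_j'=m_jz_j$.

\begin{lemma}\label{lem:global}
Let $G$ be regular, and let $X_j+t_j>0$ for all $j$.
\begin{enumerate}[label=(\roman*)]
\item A non-marginal Player $i$ gains if and only if $\ell<m_i$. A marginal Player $i$ gains only if $\ell\le m_i$.
\item If Player $i$ gains and $a_j\ge X_j$ for all $j\ne i$, then $\sum_ja_j(g_i+g_j)>0$.
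\item If all Players gain, then $\sum_ja_j(g_i+g_j)>0$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)} A non-marginal Player has $q_i=L/\sigma_i>1$. After the transfer, $q_i'\le L'/\sigma_i'$, with equality whenever $L'/\sigma_i'>1$. So $q_i'<q_i$ exactly when $L'/\sigma_i'<L/\sigma_i$, that is, when $\ell<m_i$. A marginal Player who gains has $q_i'<1$, so $L'\le\sigma_i'=m_iL$.

For (ii) and (iii) it suffices to prove
\begin{equation}\label{eq:key}
X_A<\sum_ja_jm_im_j,
\end{equation}
since $m_im_j\le1+(g_i+g_j)/2$ and $\sum_ja_j=X_A$. Fix a best response $a'$ to $t$. If $a_j\ge X_j$, then $a_j'\le L'z_j'=\ell m_ja_j$. If Player $j$ gains, then $a_j'<m_j^2a_j$.

\emph{(ii)} Use the first bound for $j\ne i$ and the second for $j=i$. Summing and using $\ell\le m_i$ gives \eqref{eq:key}.

\emph{(iii)} By (ii), we may assume that some $k\ne i$ is marginal, so $\ell<m_i$. The first bound applies to all $j\ne k$. If $a_k'>0$, then $L'\ge\sigma_k'$, so $\ell\ge m_k$ and $a_k'<m_k^2a_k\le\ell m_ka_k$. If $a_k'=0$, then $a_k'\le\ell m_ka_k$ trivially. Summing gives $X_A\le\ell\sum_jm_ja_j$, and \eqref{eq:key} follows.
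\end{proof}

\subsection{Proofs for Two Players}\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Apply Lemma~\ref{lem:two} to Player 2 with $u=s$, and to Player 1 with $u=-s$. The condition $0<s<e_2$ forces $\sigma_2>\sigma_1$, and the condition $-s<e_1$ is automatic when $\sigma_1\ge\sigma_2$. The stated bounds keep all budgets positive, because $e_2<X_2$ and
\[
b_1+X_2=\frac{(\sqrt{\rho_1X_1}-\theta_1\sqrt{X_2})^2}{\rho_1+\theta_1^2}\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:box}]
Inequality \eqref{eq:box1} says that $X_A>Y_2$ throughout the box, so necessity follows from Theorem~\ref{thm:two}.

Conversely, assume \eqref{eq:box1} and \eqref{eq:box2}. Since $e_2$ increases in $\rho_2$ and $X_2$ and decreases in $X_1$, we have $s<e_2$ throughout the box. This also gives condition (ii) of Theorem~\ref{thm:two}.

It remains to show that $s<b_2$ throughout the box. This is \eqref{eq:gain} with $u=s$. Expanding the minimum in $\theta_2$, it holds exactly when
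\begin{equation}\label{eq:either}
\sqrt{\rho_2}\,\Delta_1>s\quad\text{or}\quad\sqrt{\rho_2X_2(X_2-s)}\,\Delta_2>X_As,
\end{equation}
where
\begin{align*}
\Delta_1&=\sqrt{(X_1+s)(X_2-s)}-\sqrt{X_1X_2},\\
\Delta_2&=\sqrt{(X_1+s)X_2}-\sqrt{X_1(X_2-s)}>0.
\end{align*}
At $G^\flat$, \eqref{eq:gain} and $\theta_2>0$ give $\Delta_1>0$, that is, $s<X_2-X_1$. Hence $\Delta_1>0$ on the whole box.

Differentiation shows that $\Delta_1$ decreases in $X_1$ and increases in $X_2$. The same is true of $\Delta_2$, since each of the inequalities
\begin{align*}
2\,\partial\Delta_2/\partial X_1&=\sqrt{\tfrac{X_2}{X_1+s}}-\sqrt{\tfrac{X_2-s}{X_1}}<0,\\
2\,\partial\Delta_2/\partial X_2&=\sqrt{\tfrac{X_1+s}{X_2}}-\sqrt{\tfrac{X_1}{X_2-s}}>0
\end{align*}
is equivalent to $\Delta_1>0$. Thus whichever alternative in \eqref{eq:either} holds at $G^\flat$ holds on the whole box.
\end{proof}

\subsection{Proofs for Many Players}\label{app:many}

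\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{Step 1 (necessity).} Every robust transfer satisfies \eqref{eq:L1} by Lemma~\ref{lem:global}(ii). If no game has a marginal Player, this is the whole system. Now let the transfer be non-deterring, and let $k\ne i$ be marginal in $G\in\U_i$. Then $a_k'>0$ gives $m_k\le\ell$, and Lemma~\ref{lem:global}(i) gives $\ell<m_i$. This proves \eqref{eq:L2}.

\emph{Step 2 (sufficiency).} We adapt the compactness argument of \cite{HSM26}. Let $t$ solve the system, and fix $i$ and $G\in\U_i$. Near $G$, all games are regular, and $q_i$ is given by $X_A/(\sigma_iZ)$ or by \eqref{eq:pressure}. Call a term \emph{active} if it equals $q_i$ at $G$. By continuity, the other terms can be ignored near $G$. We differentiate each active term at $G$ in the direction $t$.
\begin{itemize}[leftmargin=*]
\item If $X_A/(\sigma_iZ)$ is active, then $a_j=X_Az_j/Z\ge X_j$ for all $j$. Its logarithmic derivative is $-\sum_ja_j(g_i+g_j)/(2X_A)$, which is negative by \eqref{eq:L1}.
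\item If $\sigma_k/\sigma_i$ is active, then $k\ne i$ is marginal. Its logarithmic derivative is $(g_k-g_i)/2$, which is negative by \eqref{eq:L2}.
\item If $i=k$ and $(X_A-\sigma_k(Z-z_k))/X_k$ is active, then $k$ is marginal and $a_j=\sigma_kz_j>X_j$ for $j\ne k$. Its derivative is $-\sum_ja_j(g_k+g_j)/(2X_k)$, which is negative by \eqref{eq:L1}.
\end{itemize}
These derivatives remain negative on a ball of regular games around $G$, so $q_i$ decreases strictly along $t$ in that ball. Finitely many of the concentric balls of half the radius cover each $\U_i$. Hence $\varepsilon t$ is robust for all small $\varepsilon>0$. It is non-deterring because the resulting games are regular.

\emph{Step 3 (games that are not regular).} Let such a game belong to a common set. If some best response has $a_j=0$, then Player $j$ cannot gain. Otherwise two Players $j$ and $k$ are marginal. After a robust non-deterring transfer, both would have pressure in $(0,1)$ under every best response, so both would still be marginal. By \eqref{eq:br}, the Adversary could then move budget from $j$ to $k$, remaining optimal, until $q_j'=0$ or $q_k'=1$. This is a contradiction.
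\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
If \eqref{eq:attacked} fails in some game, then $a_N=0$ there and Player $N$ cannot gain. Assume \eqref{eq:attacked}. Only Player $N$ can be marginal, so by Theorem~\ref{thm:linear} a robust transfer exists whenever some transfer satisfies, throughout $\U$,
\begin{equation}\label{eq:suff}
g_N<\min_{i<N}g_i\quad\text{and}\quad\sum_ja_j(g_N+g_j)>0.
\end{equation}

\emph{Step 1 (part (i), reduction to weights).} Put $f_j(G)\triangleq a_j/X_A-2X_j/S$. Since $q_N\le X_A/S$, we have $f_N<0$. For every transfer and every $\gamma\in\R$, the identity $\sum_jX_jg_j=0$ gives
\begin{equation}\label{eq:identity}
\sum_jf_j\,(g_j-\gamma)=\frac1{X_A}\sum_ja_j(\gamma+g_j).
\end{equation}
We claim that a robust transfer exists if and only if some $h\in\R_{\ge0}^{N-1}$ has $\sum_{j<N}h_jf_j>0$ on $\U$.

Given a robust transfer, set $\gamma=\min_jg_j$ and $h_j=g_j-\gamma$. These do not depend on the game, since the budgets are constant. By Lemma~\ref{lem:global}(iii), \eqref{eq:identity} is positive. Dropping the nonpositive term $j=N$ from its left side keeps it positive.

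Conversely, given $h$, compactness lets us perturb it so that all $N-1$ coordinates are positive. Set $h_N=0$, $\gamma=-\sum_jX_jh_j/S$, and $t_j=X_j(h_j+\gamma)$. Then $t$ is a transfer with $g_N=\gamma$, and \eqref{eq:identity} gives \eqref{eq:suff}.

\emph{Step 2 (part (i), separation).} Let $K\subset\R^{N-1}$ be the convex hull of the vectors $(f_j(G))_{j<N}$ for $G\in\U$. It is compact. By the separation theorem \cite{R70}, a vector $h$ as above exists exactly when $K$ misses the nonpositive orthant.

If $K$ misses that orthant, then \eqref{eq:share} holds for some $j$ under every finitely supported $\pi$. If $K$ meets it, move a common point in the direction $-(1,\dots,1)$ until it lies on the boundary of $K$. The resulting point is still nonpositive and lies in a supporting hyperplane of dimension $N-2$. By Carath\'eodory's theorem \cite{R70} in that hyperplane, it is a convex combination of at most $N-1$ of the generating vectors. The corresponding $\pi$ violates \eqref{eq:share} for every $j$.

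\emph{Step 3 (part (i), sharpness).} Let $N\ge3$, $X_j=1$ for $j<N$, and $X_N=N-1$. Then $2X_j/S=1/(N-1)$ for $j<N$. For $k<N$ and a large $H$, define a game $G_k$ by setting $a_k=H$, $a_N=2X_N$, and $a_j=3$ otherwise, with $\phi_j=a_j^2/X_j$ and $X_A=\sum_ja_j$. This game is regular, with level $1$ and best response $a$, and Player $N$ is strictly strongest.

Under the uniform distribution on $G_1,\dots,G_{N-1}$, each $j<N$ has expected share $(1-a_N/X_A)/(N-1)$, so \eqref{eq:share} fails for all $j$. A distribution on at most $N-2$ of these games gives some $G_k$ probability at least $1/(N-2)$. Since $H/X_A\to1$ as $H\to\infty$, it satisfies \eqref{eq:share} with $j=k$ once $H$ is large.

\emph{Step 4 (part (ii)).} We have $q_1=L/\sigma_1$ and $L=\max\{\sigma_N,X_A/Z\}$, so \eqref{eq:weakest} says that $q_1>2X_A/S$. Player 1 has the greatest pressure, so necessity follows by applying part (i) to each single game.

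For sufficiency, take $t_j=-X_j$ for $1<j<N$, $t_N=-(1+\eta)X_N$, and $t_1=-\sum_{j>1}t_j$. This transfer does not depend on $X_1$. At $\eta=0$,
\[
\textstyle\sum_ja_j(g_N+g_j)=q_1S-2X_A>0
\]
on $\U$. By compactness, \eqref{eq:suff} holds for some small $\eta>0$.
\end{proof}

\subsection{Proof for Alliances that Deter}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from the NP-complete vertex cover problem \cite{K72}. Given a graph with $n$ vertices and at least one edge, and an integer $1\le r\le n$, it asks whether some set of at most $r$ vertices meets every edge.

\emph{Step 1 (construction).} Put
\[
c=10n,\quad B=\frac{4c^2}{2r+1},\quad H=2000n^2,\quad M=10^6n^5.
\]
Then $133n<B\le400n^2$ and $2c^2=(r+\frac12)B$. There is one Player for each vertex, and there are two more Players, $R$ and $D$.

We describe each game by its pairs $(X_j,a_j)$. Player $D$ always has $(M,2M)$. Every other Player has the default pair $(1,2)$, except as follows.
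\begin{itemize}[leftmargin=*]
\item For each Player $v\ne D$, there is a game $P_v$ in which $v$ has $(1,H)$.
\item For each edge $uv$, there is a game $E_{uv}$ in which $u$ and $v$ have $(1,H)$ and $R$ has $(4H,2H)$.
\item There is one game $Q$ in which every vertex has $(B,B+1)$ and $R$ has $(1,4(c+1))$.
\end{itemize}
Set $X_A=\sum_ja_j$ and $\phi_j=a_j^2/X_j$, except that $\phi_R=4H$ in $E_{uv}$. By Lemma~\ref{lem:br}, each game is regular, with level $1$ and best response $a$. Player $R$ is marginal in $E_{uv}$. In all other cases $z_j=a_j$ and $\sigma_j=X_j/a_j<1$. These games form $\U$, and they can be written down in polynomial time.

For a transfer that keeps budgets positive, write $s=-t_D=\sum_{j\ne D}t_j$ and $m=m_D$. Then $\sigma_D'=m/2<m$ and $mz_D'=2M-2s$. By Lemma~\ref{lem:global}(i), $D$ gains exactly when $L'<m$. By \eqref{eq:level}, this is equivalent to
\begin{equation}\label{eq:w}
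\sum_{j\ne D}w_j>0,\quad w_j\triangleq mz_j'\,I\{\sigma_j'<m\}-a_j-2t_j,
\end{equation}
where $I\{\cdot\}$ is the indicator function.

\emph{Step 2 (a robust transfer gives a cover).} Let $t$ be robust. Apply Lemma~\ref{lem:global}(iii) in $P_v$ to a Player $i$ with $g_i\le0$. This gives $0<\sum_jq_jt_j=(H-2)t_v$. Hence $t_v>0$ for all $v\ne D$, and $m<1$. Let $W$ be the set of vertices with $t_j>3$.

In $E_{uv}$ we have $\sigma_R'>1$, so $w_R<-2H$. Each default Player has $w_j\le2(m_j-1)-2t_j\le0$. Also $w_u+w_v\le H(m_u+m_v-2)$. Thus \eqref{eq:w} forces $m_u+m_v>4$, so $u$ or $v$ lies in $W$.

In $Q$ we have
\begin{align*}
w_R&\le4(c+1)(m_R-1)-2(m_R^2-1)\\
&=2c^2-2(m_R-c-1)^2\le(r+\tfrac12)B.
\end{align*}
Every vertex has $w_j\le(B+1)t_j/(2B)-2t_j\le0$. A vertex in $W$ has $m_j^2>1+3/B\ge(1+1/B)^2$, so $\sigma_j'>1$ and $w_j<-B$. Thus \eqref{eq:w} forces $|W|\le r$.

\emph{Step 3 (a cover gives a robust transfer).} Let $W$ be a cover with $|W|\le r$. Set $t_j=15$ on $W$, $t_j=1$ on the other vertices, and $t_R=c^2+2c$, all paid by $D$. Then $s\le135n^2$ and
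\[
0<1-m\le1-m^2=s/M<1/(7000n^3).
\]

In $P_v$ and $E_{uv}$, a Player with the pair $(1,H)$ has $\sqrt2\le m_j\le c+1$, and hence $\sigma_j'<m$. In $P_v$, therefore,
\[
\textstyle\sum_{j\ne D}w_j\ge H(\sqrt2\,m-1)-2n-2s>0.
\]
In $E_{uv}$, one endpoint has $m_j=4$, so
\[
\textstyle\sum_{j\ne D}w_j\ge H(5m-4)-2n-2s>0.
\]

In $Q$, we have $\sigma_R'=1/4$ and $w_R=2c^2-4(1-m)(c+1)^2$. A vertex outside $W$ has $(\sigma_j')^2=1-1/(B+1)<m^2$, so $w_j\ge-(1-m)(B+1)-2$. A vertex in $W$ has $w_j\ge-B-31$. Since $4(c+1)^2+n(B+1)\le885n^3$,
\[
\textstyle\sum_{j\ne D}w_j\ge2c^2-rB-31n-1=\frac B2-31n-1>0.
\]

So $D$ gains in every game, and $L'<m<1$. Every other non-marginal Player has $m_j>1$ and gains by Lemma~\ref{lem:global}(i). In $E_{uv}$, we have $\sigma_R'>1>L'$, so the pressure on $R$ falls from $1/2$ to $0$. The transfer is therefore robust.

Finally, Step 2 shows that every robust transfer for $\U$ has some $t_j>3$ and leaves $R$ unattacked in each $E_{uv}$. This justifies the remark after the theorem.
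\end{proof}

\end{document}
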